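# A sharp threshold for locally convex splittings in bi-level distributed ALADIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-level distributed ALADIN requires a positive definite reduced Hessian in every subproblem. This property depends on how a problem is written down, since agents may copy variables and shift quadratic costs among each other. This paper determines how much copying is needed to enforce it. Consider $N$ agents on a network of maximal degree $d\ge3$, a Hessian with condition number $\kappa$, and the conjugate gradient factor $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If $(d-1)q^2<1$, we show that copies from a neighborhood of fixed radius always suffice, and we construct the reformulation explicitly. Otherwise, the number of agents whose variables must meet in one subproblem is $N^{\alpha+o(1)}$ in the worst case, where $\alpha=\ln((d-1)q^2)/\ln((d-1)/q^2)$. The threshold is already sharp for unconstrained quadratic programs with one scalar variable per agent. In matrix terms, we determine the growth exponent of the block factor width of sparse matrices with a given condition number.

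## I. Introduction

Decentralized methods for non-convex optimization often solve a convex problem at an inner level. In bi-level distributed ALADIN, Engelmann, Jiang, Houska and Faulwasser [1] condense the coordination Quadratic Program (QP) of ALADIN [2] and solve it by decentralized conjugate gradient or ADMM. Their analysis needs each subproblem to have positive curvature on the tangent space of its own active constraints. We call this property *local convexity*. A footnote in [1] describes it as a slight strengthening of the usual second-order condition, and decentralized SQP [3] makes a similar assumption.

Unlike the usual second-order condition, local convexity can be gained or lost by rewriting the problem. In [1, Remark 1], variables are copied to ensure that each consensus constraint involves only two subproblems. It is natural to ask whether copying also yields local convexity without loss of generality. Collecting all variables in one subproblem certainly does, but the result is centralized. Hence our question is: *how many agents' variables have to meet in one subproblem?*

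Convexification by shifting quadratic terms goes back to Griewank and Toint [4]. They show that it works for all Hessians with a given sparsity pattern exactly if the pattern can be factorized without fill-in, see also [5]. A procedure for optimal control is given in [6]. The associated matrix parameter is the factor width [7], [8], and the scalar width-two case is related to graph covers in [9].

The closest quantitative results come from combinatorial optimization. Charikar, Makarychev and Makarychev [10] prove that local certificates on sparse random graphs can require polynomially many variables. O'Donnell and Schramm [11] construct such certificates from spectral bounds, with an exponent that is tight up to constant factors. Ramanujan graphs of large girth have also been used to study factor widths in [12]. To the best of our knowledge, neither the onset of polynomial growth nor its exact exponent has been identified.

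The present paper determines both. Let

$$
\gamma:=d-1,\qquad q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha(q):=\frac{\ln(\gamma q^2)}{\ln(\gamma/q^2)},
$$

and let $w(N,d,\kappa)$ be the worst-case number of agents that must meet, as defined in Section II. For fixed $d\ge 3$ and $\kappa>1$, we prove that as $N\to\infty$

$$
w(N,d,\kappa)=\begin{cases}O(1)&\text{if }\gamma q^2<1,\\[2pt] N^{\alpha(q)+o(1)}&\text{if }\gamma q^2\ge1.\end{cases}\tag{1}
$$

Section II reduces the question to a matrix decomposition. Section III derives both upper bounds from a Chebyshev sum-of-squares expansion. Section IV proves the lower bounds using kernels on trees that are nearly positive on sparse sets. Section V discusses the consequences for ALADIN.

*Notation.* Vectors and matrices are partitioned by agents, and $M_{uv}$ is a block of $M$. The principal submatrix for a set $\mathcal S$ of agents is $M[\mathcal S]$. A matrix is *supported* on $\mathcal S$ if it vanishes outside this submatrix, and local matrices are padded with zeros when added. Norms are Euclidean or spectral. Constants in $O(\cdot)$ never depend on $N$ or on the block dimensions.

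## II. Preliminaries & Problem Statement

### A. Networked problems

Let $\mathcal G$ be a graph of maximal degree at most $d$. Its vertices are the agents, and agent $u$ owns $y_u\in\mathbb R^{n_u}$. The ball $\mathcal B_t(u)$ of radius $t$ satisfies

$$
|\mathcal B_t(u)|\le 1+d\,\frac{\gamma^t-1}{\gamma-1}\le3\gamma^t.\tag{2}
$$

We consider

$$
\min_y\;F(y):=\sum_eF_e(y_e)\quad\text{s.t.}\quad g_e(y_e)=0,\quad h_e(y_e)\le0\quad\forall e.\tag{3}
$$

Here $e$ runs over single agents and edges, $y_e$ collects the corresponding variables, and all functions are twice continuously differentiable. Every 2-assigned problem in the sense of [1] has this form, with its consensus constraints among the $g_e$.

At a KKT point $y^\star$, let $\mathcal L_e$ be the contribution of $e$ to the Lagrangian, and let $J_e$ be the Jacobian of its active constraints.

**Assumption 1 (Regularity and conditioning).** The linear independence constraint qualification (LICQ) and strict complementarity hold at $y^\star$. For some $\sigma\ge0$, the matrix

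$$
H:=\sum_e\left(\nabla^2\mathcal L_e+\sigma J_e^\top J_e\right)\tag{4}
$$

is positive definite with condition number at most $\kappa$.

The usual second-order sufficient condition makes $H$ positive definite for large $\sigma$ [13, Chap. 17]. Thus Assumption 1 only quantifies standard regularity. Observe that $H_{uv}=0$ unless $u$ and $v$ are equal or adjacent.

### B. Splittings

**Definition 1 (Splitting).** A splitting of (3) consists of finitely many subproblems $i\in\mathcal R$. Each has a set $\mathcal V_i$ of agents, a copy $x_i$ of $y_{\mathcal V_i}$, and a twice continuously differentiable objective $f_i$, such that

$$
\sum_{i\in\mathcal R} f_i(y_{\mathcal V_i})=F(y)\qquad\forall y.
$$

The constraints of each $e$ are assigned to one subproblem with $e\subseteq\mathcal V_i$. The copies of each $y_u$ are equated along a spanning tree of the subproblems holding them. The *width* of the splitting is $\max_i|\mathcal V_i|$.

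The equations between copies form a 2-assigned consensus constraint $Ax=\sum_iA_ix_i=0$ of full row rank. Hence a splitting is an equivalent problem in the format of [1].

Let $H_i$ be the Hessian of the $i$th local Lagrangian at the copied solution. Let the columns of $Z_i$ be a basis of the nullspace of its active constraint Jacobian. The splitting is *locally convex* if

$$
Z_i^\top H_iZ_i\succ0\qquad\forall i\in\mathcal R,\tag{5}
$$

which is the curvature requirement of [1, Assumption 1].

**Definition 2 (Worst-case width).** The number $w(N,d,\kappa)$ is the least $k$ such that every problem (3) with at most $N$ agents that satisfies Assumption 1 has a locally convex splitting of width at most $k$.

### C. Reduction to factor width

The *block factor width* $\operatorname{fw}(H)$ is the least $k$ such that $H$ is a sum of positive semidefinite matrices, each supported on at most $k$ agents.

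**Lemma 1 (Shifting curvature).** *Let Assumption 1 hold.*

*(i) Suppose $H-\varepsilon I=\sum_iQ_i$, where $\varepsilon>0$, each $Q_i\succeq0$ is supported on $\mathcal V_i$, and each $e$ is contained in some $\mathcal V_i$. Then there is a locally convex splitting with the sets $\mathcal V_i$ that satisfies LICQ and strict complementarity.*

*(ii) If (3) is unconstrained, every locally convex splitting has width at least $\operatorname{fw}(H)$.*

*Proof.* (i) For each $u$, distribute the $u$th block of $\varepsilon I$ equally among the $Q_i$ with $u\in\mathcal V_i$. Afterwards $\sum_iQ_i=H$ and $Q_i[\mathcal V_i]\succ0$. Assign each $e$ to a subproblem containing it, written $e\to i$. Let $\hat H_i$ be the sum of the terms of (4) with $e\to i$, and set

$$
f_i(x_i):=\sum_{e\to i}F_e(x_{i,e})+\tfrac12x_i^\top(Q_i-\hat H_i)x_i.\tag{6}
$$

Since $\sum_i\hat H_i=H$, the added terms cancel on $\operatorname{null}(A)$.

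Keep the multipliers of (3). The gradient of the sum of the local Lagrangians is then orthogonal to $\operatorname{null}(A)$, so a consensus multiplier exists. Strict complementarity is unchanged.

For LICQ, restrict a vanishing combination of active constraint gradients and rows of $A$ to $\operatorname{null}(A)$. By LICQ for (3), the coefficients of the constraint gradients vanish. The remaining ones vanish because $A$ has full row rank.

Finally, $H_i=Q_i-\sigma\sum_{e\to i}J_e^\top J_e$, and therefore $Z_i^\top H_iZ_i=Z_i^\top Q_iZ_i\succ0$.

(ii) Differentiating $\sum_if_i=F$ twice gives $H=\sum_iH_i$, with $H_i\succeq0$ supported on $\mathcal V_i$. ∎

Part (ii) also covers partial copies and auxiliary variables of the form $x_i=T_iy_{\mathcal V_i}$, because then $H=\sum_iT_i^\top H_iT_i$.

## III. Construction of Locally Convex Splittings

### A. A Chebyshev sum of squares

A polynomial of degree $t$ in $H$ couples only agents within distance $t$. We therefore expand $H$ into squares of polynomials that decay quickly in their degree. Polynomial expansions are used in a similar spirit for finite-range decompositions of Green's functions [14].

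For $p\in(0,1)$, put $\xi(p):=(p+p^{-1})/2$. This function is decreasing, and $\xi(q)=(\kappa+1)/(\kappa-1)$.

**Lemma 2 (Decaying squares).** *For each $p\in(0,1)$ there are real polynomials $\pi_t$ of degree $t$ such that, uniformly for $z\in[-1,1]$,*

$$
\xi(p)-z=\sum_{t\ge1}\pi_t(z)^2,\qquad|\pi_t(z)|=O(tp^t).
$$

*Proof.* Write $\xi=\xi(p)$, and let $U_t$ be the Chebyshev polynomials of the second kind. They satisfy $|U_t|\le t+1$ on $[-1,1]$ and

$$
U_t(\cos\vartheta)^2=\frac{1-\cos(2(t+1)\vartheta)}{2\sin^2\vartheta}.
$$

Summing geometric series gives

$$
\sum_{t\ge0}p^{2t}U_t(z)^2=\frac{1+p^2}{4p^2(1-p^2)(\xi^2-z^2)}.
$$

With $a^2:=2p^2(1-p^2)/(\xi(1+p^2))$, define

$$
\pi_1(z):=\frac{\xi-z}{\sqrt{2\xi}},\qquad\pi_{t+2}(z):=a\,p^t(\xi^2-z^2)U_t(z),\quad t\ge0.
$$

Their squares sum to $\big((\xi-z)^2+\xi^2-z^2\big)/(2\xi)=\xi-z$. ∎

Positive scaling does not affect the supports in a decomposition. We may thus assume $H=\xi(q)I-M$ with $\|M\|\le1$. Fix $p\in(q,1)$ and set $\delta:=\xi(q)-\xi(p)>0$ and $P_t:=\pi_t(M)$. For every $r\ge1$, Lemma 2 yields

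$$
H=\sum_{t=1}^rP_t^2+E_r+\delta I,\qquad\|P_t\|=O(tp^t),\qquad\|E_r\|=O(r^2p^{2r}).\tag{7}
$$

Although $E_r$ is the tail of a series, (7) shows that it is a polynomial in $M$ of degree $2r$. Hence $(P_t)_{uv}$ vanishes beyond distance $t$, and $(E_r)_{uv}$ vanishes beyond distance $2r$.

### B. Bounded overlap

We absorb $E_r$ into $\delta I$. The next lemma shows that the cost grows only with the square root of the number of blocks per row.

**Lemma 3 (Decomposition into pairs).** *Let $E$ be a symmetric block matrix with at most $b$ non-zero blocks per row, and let $\varepsilon>0$ satisfy $\|E\|\le\varepsilon$. Then $E+\sqrt b\,\varepsilon I$ is a sum of positive semidefinite matrices, each supported on one index or on a pair $\{u,v\}$ with $E_{uv}\neq0$.*

*Proof.* Let $a:=\varepsilon/\sqrt b$, and let $b_v\le b$ count the non-zero blocks in row $v$. Summing over ordered pairs gives

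$$
\sum_{(u,v):\,E_{uv}\ne0}\frac1{2a}\|ay_u+E_{uv}y_v\|^2=y^\top Ey+\sum_vy_v^\top D_vy_v,
$$

where

$$
D_v=\frac{ab_v}2I+\frac1{2a}(E^2)_{vv}\preceq\sqrt b\,\varepsilon I.
$$

Adding the blocks $\sqrt b\,\varepsilon I-D_v\succeq0$ completes the decomposition. ∎

**Theorem 4 (Bounded overlap below the threshold).** *Let $\gamma q^2<1$. There is a radius $r=r(d,\kappa)$ such that every problem satisfying Assumption 1 has a locally convex splitting with one subproblem per agent and $\mathcal V_u=\mathcal B_r(u)$. In particular, $w(N,d,\kappa)\le3\gamma^r$ for all $N$.*

*Proof.* Choose $p\in(q,1)$ with $\gamma p^2<1$. By (2), $E_r$ has at most $3\gamma^{2r}$ non-zero blocks per row. The multiple of $I$ required by Lemma 3 is therefore $O(r^2(\gamma p^2)^r)$. Fix $r\ge1$ for which it is at most $\delta/2$.

Then $E_r+\frac\delta2I$ is a sum of positive semidefinite matrices supported on single agents or on pairs within distance $2r$. Each such pair lies in the ball of radius $r$ around a middle vertex of a shortest path.

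Moreover, $y^\top P_t^2y=\sum_u\|(P_ty)_u\|^2$, and for $t\le r$ the $u$th summand involves only $\mathcal B_r(u)$. Collect all terms by balls and apply Lemma 1(i) with $\varepsilon=\delta/2$. ∎

**Remark 1 (Decentralized construction).** The holders of $y_u$ form the connected set $\mathcal B_r(u)$, so all consensus constraints can be placed on edges of $\mathcal G$. Given bounds on the spectrum of $H$, each agent obtains (6) from Hessian blocks within distance $O(r)$. Sufficiently accurate Hessian estimates can be used instead: the added terms still cancel exactly, and (5) is an open condition.

### C. Beyond the threshold

If $\gamma q^2\ge1$, we let $r$ grow with $N$. The rows of $P_t$ then have large supports, which we reduce by sampling. This step is related to the random spider subgraphs of [11].

**Lemma 5 (Sampling a square).** *Let $P$ be symmetric with at most $b$ non-zero blocks per row, and let $k\ge2$. Then*

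$$
\operatorname{fw}\Big(P^2+\frac{b}{k-1}\|P\|^2I\Big)\le k.
$$

*Proof.* Consider a row $u$ with $s\ge1$ non-zero blocks. Draw $v_1,\dots,v_k$ independently and uniformly from their positions. Then

$$
\frac{s^2}{k(k-1)}\,\mathbb E\Big\|\sum_{j=1}^kP_{uv_j}y_{v_j}\Big\|^2=\|(Py)_u\|^2+\frac s{k-1}\sum_v\|P_{uv}y_v\|^2 .
$$

The left-hand side is a finite sum of squares, each involving at most $k$ agents. Summing over $u$ gives the quadratic form of $P^2+D$, where $D$ is block diagonal and

$$
D_{vv}\preceq\frac b{k-1}(P^2)_{vv}\preceq\frac b{k-1}\|P\|^2I.
$$

Adding positive semidefinite diagonal blocks proves the claim. ∎

**Theorem 6 (Upper exponent).** *If $\gamma q^2\ge1$, then $w(N,d,\kappa)\le N^{\alpha(q)+o(1)}$.*

*Proof.* Fix $p\in(q,1)$ and choose

$$
r:=\Big\lceil\frac{\ln N}{\ln(\gamma/p^2)}\Big\rceil,\qquad k:=2\big\lceil r^5(\gamma p^2)^r\big\rceil=N^{\alpha(p)+o(1)}.
$$

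Apply Lemma 5 to each $P_t$ in (7), with $b=3\gamma^t$. Since $\gamma p^2>1$, the required multiples of $I$ add up to

$$
\sum_{t=1}^r\frac{3\gamma^t\|P_t\|^2}{k-1}=O\Big(\frac{r^3(\gamma p^2)^r}k\Big)=O(r^{-2}).
$$

Next, partition the agents into groups of size at most $k/2$. As $N\le(\gamma/p^2)^r$, at most $1+r^{-5}p^{-4r}$ groups are needed. Apply Lemma 3 to $E_r$ with the groups as blocks. Every resulting term involves at most $k$ agents, and the required multiple of $I$ is

$$
O\Big(r^2p^{2r}\sqrt{1+r^{-5}p^{-4r}}\Big)=O(r^{-1/2}).
$$

For large $N$, both costs together are at most $\delta/2$. Hence $\operatorname{fw}(H-\frac\delta2I)\le k$. Include every $e$ as a further set with a zero matrix. Lemma 1(i) then gives $w(N,d,\kappa)\le k$. Finally, let $p\downarrow q$. ∎

## IV. Lower Bounds on the Width

We use the standard dual certificate for factor width. Suppose a symmetric matrix $X$ and a number $\varepsilon$ satisfy

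$$
X[\mathcal S]\succeq-\varepsilon I\quad\text{for all }|\mathcal S|\le k,\qquad\operatorname{tr}\big(H(X+\varepsilon I)\big)<0.\tag{8}
$$

Then $\operatorname{fw}(H)>k$. Indeed, every $Q\succeq0$ supported on at most $k$ agents has $\operatorname{tr}(Q(X+\varepsilon I))\ge0$.

### A. Networks with few walks

A walk is *non-backtracking* if it never immediately reverses an edge. Fix $\eta\in(0,1)$ and put

$$
\ell:=\lfloor(1-\eta)\log_\gamma N\rfloor,\qquad m:=\lfloor\tfrac14\log_\gamma N\rfloor.
$$

**Lemma 7 (Few walks).** *For all large even $N$, there is a bipartite graph $\mathcal G$ with $N$ vertices and maximal degree at most $d$ such that:*

*(a) its average degree is $\bar d=d-o(1)$;*

*(b) it has no cycle of length at most $2m$;*

*(c) any two vertices, equal or not, are joined by $O(\ell^4)$ non-backtracking walks of each length $t\le\ell$.*

The proof is given in the Appendix.

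We place orthogonal matrices $\Omega_{uv}=\Omega_{vu}^\top$ on the edges of $\mathcal G$. Let $(W_t)_{uv}$ be the sum, over all non-backtracking walks of length $t$ from $u$ to $v$, of the ordered products of these matrices. Thus $W_0=I$, and $W_1$ is the weighted adjacency matrix. Our Hessians are shifts of $-W_1$, and our certificates are combinations of the $W_t$.

### B. Positivity on sparse subsets of a tree

In this subsection, the graph is the infinite $d$-regular tree $\mathcal T$ and all weights equal one. Then $W_t$ acts on square-summable functions, and its kernel is the indicator of distance $t$.

Fix $p\in(\gamma^{-1/2},1)$ and set

$$
\beta:=\frac1{p\sqrt\gamma},\qquad\zeta:=\frac p{\sqrt\gamma},\qquad\theta:=2\sqrt\gamma\,\xi(p),\qquad L:=\Big\lfloor\frac{2\ell\ln\gamma}{\ln(\gamma/p^2)}\Big\rfloor .
$$

We have $0<\zeta<\beta<1$ and $\theta=\gamma\beta+\beta^{-1}=\gamma\zeta+\zeta^{-1}$. The choice of $L$ gives

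$$
\ell\le L\le2\ell,\qquad(\beta\sqrt\gamma)^L\gamma^{-\ell/2}\le\beta^{L/2},\qquad\beta^{-L}=\Theta\big(\gamma^{\ell\alpha(p)}\big).\tag{9}
$$

Our certificate is

$$
X:=\sum_{t=0}^L\phi_L(t)W_t,\qquad\phi_L(t):=\sum_{\substack{s\ge0\\t+2s\le L}}\beta^{t+2s+1}-\frac{\zeta^{t+1}}{1-\zeta^2}.\tag{10}
$$

As $L\to\infty$, its coefficients tend to

$$
\phi(t)=\frac{\beta^{t+1}}{1-\beta^2}-\frac{\zeta^{t+1}}{1-\zeta^2}.
$$

Since $\beta(\theta-d\beta)=1-\beta^2$, and likewise for $\zeta$, we obtain

$$
\phi(0)>0,\qquad d\,\phi(1)=\theta\,\phi(0).\tag{11}
$$

The limit $\phi$ is a multiple of a classical spherical function on $\mathcal T$. We show that its truncation is nearly positive on sparse sets. The proof uses the expansion over common ancestors known from Haagerup's inequality [15] and from radial Schur multipliers [16].

**Lemma 8 (Sparse positivity).** *Suppose $\mathcal U\subseteq\mathcal T$ meets every sphere of radius at most $\ell$ in at most $K\le\beta^{-L}\ell^{-6}$ vertices. Then every unit vector $\psi$ supported on $\mathcal U$ satisfies $\langle\psi,X\psi\rangle\ge-c/\ell$, where $c$ depends only on $d$ and $p$.*

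*Proof.* Orient $\mathcal T$ towards a fixed end, so that each vertex has one parent and $\gamma$ children. Let $(C\psi)(x)$ be the sum of $\psi$ over the children of $x$. Then $CC^\top=\gamma I$ and $W_1=C+C^\top$.

The $(x,x')$ entry of $(C^\top)^iC^j$ is one if the $i$th ancestor of $x$ is the $j$th ancestor of $x'$, and zero otherwise. Two vertices at distance $t$ have exactly one such pair $(i,j)$ for each of the values $i+j=t,t+2,\dots$, and no others. Therefore

$$
\sum_{i+j=t}(C^\top)^iC^j=W_t+W_{t-2}+W_{t-4}+\cdots.\tag{12}
$$

All entries are non-negative, so $\|W_t\|\le(t+1)\gamma^{t/2}$.

As $\theta>2\sqrt\gamma$, the resolvent $\Gamma:=(\theta I-W_1)^{-1}$ is bounded and positive. It has the expansion

$$
\Gamma=\sum_{t\ge0}\frac{\zeta^{t+1}}{1-\zeta^2}W_t.
$$

This series converges in norm because $\zeta\sqrt\gamma=p<1$. The equality follows from $W_1^2=W_2+dI$ and $W_1W_t=W_{t+1}+\gamma W_{t-1}$ for $t\ge2$. Together with (12), we get

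$$
\langle\psi,X\psi\rangle=\beta\sum_{i+j\le L}\beta^{i+j}\langle C^i\psi,C^j\psi\rangle-\langle\psi,\Gamma\psi\rangle+O(Lp^L).\tag{13}
$$

For $i\le\ell$, each vertex has at most $K$ descendants in $\mathcal U$ at depth $i$. Distinct vertices have disjoint sets of such descendants. Hence the Cauchy–Schwarz inequality gives

$$
\|C^i\psi\|\le\sqrt K\qquad\text{for }i\le\ell.\tag{14}
$$

Put $Y:=\sum_{i=0}^\ell\beta^iC^i\psi$. The double sum in (13) differs from $\|Y\|^2$ by $O(\ell^2)$ terms of two kinds.

- If $i,j\le\ell$ and $i+j>L$, then (14) bounds the modulus of the term by $K\beta^L\le\ell^{-6}$.
- If $i+j\le L$ and, say, $i>\ell$, we use (14) and $\|C\|=\sqrt\gamma$. By $\beta\sqrt\gamma>1$ and (9), the modulus is at most
$$
\beta^{i+j}\sqrt K\,\gamma^{(i+j-\ell)/2}\le\sqrt K\,(\beta\sqrt\gamma)^L\gamma^{-\ell/2}\le\sqrt{K\beta^L}\le\ell^{-3}.
$$

Consequently,

$$
\langle\psi,X\psi\rangle=\beta\|Y\|^2-\langle\psi,\Gamma\psi\rangle+O(1/\ell).\tag{15}
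$$

To compare the two remaining terms, let $B:=I-\beta C$. Then

$$
BB^\top=(1+\gamma\beta^2)I-\beta W_1=\beta\,\Gamma^{-1},
$$

so $\|\Gamma^{1/2}B\|^2=\beta$. Moreover, $BY=\psi-\beta^{\ell+1}C^{\ell+1}\psi$. By (14) and $L\le2\ell$,

$$
\|BY-\psi\|\le\sqrt{\gamma K\beta^L}\le\sqrt\gamma\,\ell^{-3}.
$$

It follows that

$$
\beta\|Y\|^2\ge\langle BY,\Gamma BY\rangle=\langle\psi,\Gamma\psi\rangle+O(\ell^{-3}).
$$

Inserting this into (15) proves the lemma. ∎

### C. The matching exponent

To transfer Lemma 8 to finite matrices, we use a result of Collins and Male [17, Thm. 1.5 and Cor. 2.3].

*Strong asymptotic freeness.* Take finitely many independent Haar-distributed orthogonal $n\times n$ matrices, and a fixed non-commutative polynomial in them and their transposes, with matrix coefficients. Almost surely, its norm and normalized trace converge as $n\to\infty$. The limits are the norm and normalized trace of the same polynomial in the generators of a free group and their inverses, in the left regular representation.

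**Theorem 9 (Lower exponent).** *If $\gamma q^2>1$, then $w(N,d,\kappa)\ge N^{\alpha(q)-o(1)}$. This holds already for unconstrained QPs.*

*Proof.* Fix $\eta\in(0,1)$ and $p\in(\gamma^{-1/2},q)$, and use the parameters of Section IV-B. Choose $\theta'$ with

$$
2\sqrt\gamma\,\xi(q)<\theta'<\theta.
$$

For large even $N$, take $\mathcal G$ from Lemma 7. Set

$$
H:=\theta'I-W_1,\qquad k:=\lfloor\beta^{-L}\ell^{-11}\rfloor,
$$

and define $X$ on $\mathcal G$ by (10).

First, let the edge weights be the generators of a free group $\mathbb F$, one per edge, in the left regular representation. Then $W_1$ is the adjacency operator of a covering graph of $\mathcal G$ with fibers $\mathbb F$. Every non-backtracking walk spells a reduced word, so this cover is a forest, and $W_t$ is its distance-$t$ operator. Each component embeds as a subtree of $\mathcal T$. In particular, $\|W_1\|\le2\sqrt\gamma$.

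Let $|\mathcal S|\le k$, and let $\mathcal U$ consist of the vertices of one component that lie over $\mathcal S$. For a vertex $x$ of this component, the elements of $\mathcal U$ at distance $t$ correspond to non-backtracking walks of length $t$ from the image of $x$ into $\mathcal S$. By Lemma 7(c), there are $O(k\ell^4)$ of them if $t\le\ell$.

A sphere centered outside the component meets it within a smaller sphere around the nearest vertex of the component, so the same bound applies. For large $N$, this bound is below $\beta^{-L}\ell^{-6}$. Applying Lemma 8 to every component gives

$$
X[\mathcal S]\succeq-(c/\ell)I.
$$

Put $\varepsilon:=2c/\ell$. In the forest, the normalized trace of $W_t$ is zero for $t\ge1$. That of $W_1W_t$ is $\bar d$ for $t=1$ and zero otherwise. Hence $H(X+\varepsilon I)$ has normalized trace

$$
\theta'(\phi_L(0)+\varepsilon)-\bar d\,\phi_L(1).
$$

By (11) and Lemma 7(a), this tends to $(\theta'-\theta)\phi(0)<0$ as $N\to\infty$.

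Now fix a large even $N$, and replace the generators by independent Haar orthogonal $n\times n$ matrices. Apply strong asymptotic freeness to $W_1$, to $H(X+\varepsilon I)$, and to the finitely many polynomials $aI-X[\mathcal S]$, where $a$ is a large constant. For large $n$, we obtain a realization that satisfies (8) and

$$
\|W_1\|\le\theta'/\xi(q).
$$

The last inequality makes $H$ positive definite with condition number at most $(\xi(q)+1)/(\xi(q)-1)=\kappa$.

Lemma 1(ii), applied to $F(y)=\frac12y^\top Hy$, and (9) yield

$$
w(N,d,\kappa)>k=N^{(1-\eta)\alpha(p)-o(1)}.
$$

Monotonicity in $N$ covers odd $N$. Letting $\eta\downarrow0$ and $p\uparrow q$ completes the proof. ∎

Theorems 4, 6 and 9 establish (1). For $\gamma q^2=1$ the lower bound is trivial, since $\alpha(q)=0$.

### D. Scalar agents

Theorem 9 uses blocks of large dimension, but the location of the threshold does not depend on this. The next proof uses exponentially decaying correlations on graphs of large girth, an idea found in [10] and [12]. Combined with an optimal signing, it applies all the way down to the threshold of Theorem 4.

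**Theorem 10 (Sharpness for scalar agents).** *Let $\gamma q^2>1$. There is $c'=c'(d,\kappa)>0$ such that, for all large even $N$, some unconstrained QP with $N$ scalar agents satisfies Assumption 1 and has no locally convex splitting of width at most $N^{c'}$.*

*Proof.* Take $\mathcal G$ from Lemma 7. By Marcus, Spielman and Srivastava [18], every graph of maximal degree at most $d$ has edge signs for which the largest eigenvalue of $W_1$ is at most $2\sqrt\gamma$. Since $\mathcal G$ is bipartite, these signs give $\|W_1\|\le2\sqrt\gamma$.

Put $\theta_0:=2\sqrt\gamma\,\xi(q)$. Then $H:=\theta_0I-W_1$ is positive definite with condition number at most $\kappa$. From $q>\gamma^{-1/2}$ we get $\theta_0<d$. Fix $\rho\in(\theta_0/d,1)$ and set

$$
X:=\sum_{t=0}^m\rho^tW_t,\qquad k:=\lfloor\rho^{-m/5}\rfloor.
$$

Given $|\mathcal S|\le k$, let $\mathcal G'$ consist of $\mathcal S$ and all paths of length at most $m$ between its elements. This graph has $\nu\le k^2m$ vertices, so $\nu^2\rho^m\to0$ uniformly in $\mathcal S$. Denote its signed walk matrices by $W_t'$ and its degree matrix by $\Delta$.

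By Lemma 7(b), a non-backtracking walk with a given start is determined by every $m$th vertex and its endpoint. Bounding row sums gives $\|W_t'\|\le\nu^{\lceil t/m\rceil}$. Hence

$$
\Big\|\sum_{t>m}\rho^tW_t'\Big\|\le\frac1{1-\rho}\sum_{j\ge1}(\nu^2\rho^m)^j=o(1),\tag{16}
$$

and $\Phi(z):=\sum_{t\ge0}z^tW_t'$ converges uniformly for $z\in[0,\rho]$.

The walk matrices satisfy $(W_1')^2=W_2'+\Delta$ and $W_1'W_t'=W_{t+1}'+(\Delta-I)W_{t-1}'$ for $t\ge2$. These recursions give the classical identity

$$
\big(I-zW_1'+z^2(\Delta-I)\big)\Phi(z)=(1-z^2)I.
$$

Thus the symmetric matrix $\Phi(z)$ is invertible on $[0,\rho]$. Since $\Phi(0)=I$, continuity implies $\Phi(\rho)\succ0$.

By the construction of $\mathcal G'$, the matrices $X[\mathcal S]$ and $\Phi(\rho)[\mathcal S]$ differ only by a principal submatrix of the tail in (16). Therefore $X[\mathcal S]\succeq-\varepsilon I$ with $\varepsilon=o(1)$ independent of $\mathcal S$. Finally, Lemma 7(a) and (b) give

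$$
N^{-1}\operatorname{tr}\big(H(X+\varepsilon I)\big)=\theta_0(1+\varepsilon)-\bar d\rho\;\longrightarrow\;\theta_0-d\rho<0.
$$

So (8) holds for large $N$. As $k$ grows like a positive power of $N$, Lemma 1(ii) concludes the proof. ∎

## V. Consequences for Bi-level ALADIN

The condition $\gamma q^2<1$ is equivalent to

$$
\kappa<\kappa_d:=\left(\frac{\sqrt{d-1}+1}{\sqrt{d-1}-1}\right)^2 .
$$

Here $\kappa$ refers to the Hessian (4), not to the condensed matrix of [1]. Table I evaluates the threshold and the exponent.

**Table I.** Threshold and width exponent for several degrees.

| $d$ | 3 | 4 | 5 | 10 |
|---|---|---|---|---|
| $\kappa_d$ | 33.97 | 13.93 | 9 | 4 |
| $\alpha$ for $\kappa=10^2$ | 0.27 | 0.46 | 0.55 | 0.69 |
| $\alpha$ for $\kappa=10^4$ | 0.89 | 0.93 | 0.94 | 0.96 |

Below $\kappa_d$, Theorem 4 turns a standard regular minimizer into one with the regularity required by the local convergence analysis of [1]. The reformulated problem is 2-assigned, uses the original network, and enlarges each subproblem only by a fixed neighborhood. Above $\kappa_d$, there are strongly convex QPs for which no splitting of bounded width achieves this.

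**Remark 2 (Exact versus approximate curvature).** Dropping $E_r$ from (7) leaves a matrix that splits over balls of radius $r$ on every network and differs from $H$ by $O(r^2p^{2r})$. The threshold therefore concerns exact reformulations. It does not rule out fast linear convergence with approximate Hessians, nor algorithms that dispense with (5).

## VI. Summary & Outlook

We have determined when the curvature assumption of bi-level ALADIN can be enforced by copying variables and shifting costs. The worst case is governed by the product of the network's branching number $d-1$ and the squared conjugate gradient factor. If this product is below one, a fixed overlap suffices. If it exceeds one, the optimal width is a power of the number of agents, with the exponent given in (1).

The exact exponent allows arbitrary block dimensions and any number of subproblems. For scalar agents, or with only one subproblem per agent, our results give the same sharp threshold but leave the exponent open. At $\kappa=\kappa_d$ the width is $N^{o(1)}$, and we do not know whether it is bounded.

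## Appendix

*Proof of Lemma 7.* Join two sets of $N/2$ vertices by $d$ independent uniform perfect matchings, colored $1,\dots,d$. A non-backtracking walk with a given start corresponds to a word in which consecutive colors differ. As in (2), there are at most $3\gamma^t$ such words of length at most $t$. We reveal edges only when a walk uses them.

For a word of length at most $2m$ to trace a cycle, its last edge must be new and must lead to the start. This has probability at most $1/(N/2-2m)$. The expected number of cycles of length at most $2m$, including double edges, is therefore $O(\gamma^{2m})=O(\sqrt N)$. With probability tending to one, there are at most $N^{3/4}$ of them.

Fix an integer $s>2/\eta$. Call a start vertex together with words $\omega_0,\dots,\omega_s$ of length at most $\ell$ *bad* if all the walks end at the same vertex and each walk $j\ge1$ uses an edge not used by the earlier walks.

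Follow the walks of a bad tuple in order. The last new edge of walk $j\ge1$ must lead to a vertex visited before. Otherwise that vertex has only one revealed edge, so the walk can continue only along another new edge. It cannot stop there either, because the common endpoint was visited by walk $0$.

Given the past, a new edge leads to a visited vertex with probability $O(\ell/N)$. Hence a walk contains such a step with conditional probability $O(\ell^2/N)$. The expected number of bad tuples is at most

$$
N(3\gamma^\ell)^{s+1}\,O(\ell^2/N)^s=O\big(N^{2-\eta s}\ell^{2s}\big)=o(1).
$$

Choose a realization with no bad tuple and at most $N^{3/4}$ short cycles. Deleting one edge from each short cycle gives (a) and (b).

For (c), fix two vertices. Greedily select non-backtracking walks of length at most $\ell$ between them, each after the first using a new edge. As there is no bad tuple, this stops after at most $s$ walks. All such walks thus lie in a subgraph with at most $s\ell+1$ vertices.

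For large $N$ we have $\ell\le5m$. By (b), a non-backtracking walk with given endpoints and given length $t\le\ell$ is determined by its positions at those of the times $m,2m,3m,4m$ that precede $t$. There are therefore at most $(s\ell+1)^4$ such walks. ∎
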